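# SAFE BUT DOMINATED: THE PRICE OF LINEARIZING "NO TASK LEFT BEHIND"

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data allocator for multi-task training should keep every task from falling behind the uniform mixture. Primal-Dual Curvature Matching (PDCM) enforces this through a tangent bound on the lag, which needs only the Jacobian at the mixture being played. We ask whether an allocator that obeys this bound can avoid being beaten, on every task at once, by one fixed mixture. We settle the question for stationary, smooth, strongly concave responses with exact feedback. Under the original constraint, the margin of defeat, or *Pareto regret*, can be held to $O(1)$. Under the linearized constraint with budget $\epsilon$, its minimax order for $K\ge4$ tasks and $T$ rounds is
$$\min\{T^{(K-3)/(K-1)},\ (T/\epsilon)^{K-3}\}.$$
An undominated mixture that satisfies the linearized constraint always exists. Finding one is PPAD-complete, even for quadratic responses with Hessians arbitrarily close to $-I$. PDCM itself has linear Pareto regret on a fixed four-task instance. The common cause is that linearization turns a convex program into a market equilibrium problem.

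## 1 INTRODUCTION

When one model is trained on several tasks, the composition of each batch decides which tasks improve. Anonymous (2027) control this composition online and require that no task lag behind a counterfactual uniform allocation. That counterfactual is never observed, so they use concavity to replace the lag by its tangent at the current allocation. Their algorithm, PDCM, has $O(\sqrt T)$ regret whenever its dual variables stay bounded.

This guarantee compares PDCM only with allocations that satisfy all the tangent constraints generated by its own run. It leaves open whether some other fixed allocation would have been better for *every* task. Such a loss could not be justified by fairness, since all tasks would prefer the alternative.

We show that this loss is unavoidable and determine its size. The tangent constraint is the budget constraint of a public-goods market, in which the tasks are consumers and the mixture is the public good. An allocator that respects the constraint and wastes nothing must find an equilibrium of this market. We construct nearly spherical responses for which doing so is as hard as finding a Brouwer fixed point.

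We make three contributions.

- **The minimax rate.** We determine the optimal Pareto regret up to constants, for every $K\ge4$ and every lag budget (Theorem 1). For the mixtures of 4, 9 and 18 components on which PDCM was evaluated, the rates at small budgets are $T^{1/3}$, $T^{3/4}$ and $T^{15/17}$. Without linearization the rate is $O(1)$.
- **Computational hardness.** With known quadratic responses, finding an undominated allocation that satisfies the tangent constraint is PPAD-complete. Time-varying schedules do not help (Theorem 2).
- **A failure of PDCM.** For any constants in its $T^{-1/2}$ step sizes, there is a stationary instance on which one fixed mixture beats PDCM by $\Omega(T)$ on every task (Theorem 3).

## 2 BACKGROUND

Let $u$ be the uniform allocation in the simplex $\Delta_K$. We describe an allocation $p$ by $x=p-u$. It ranges over $X=\Delta_K-u$ inside $H=\{x:\mathbf 1^\top x=0\}$. The set $X$ contains the ball of radius $1/K$ in $H$ and lies in the unit ball. We write $|\cdot|$ for the Euclidean norm and $\Pi$ for Euclidean projection. Gradients are taken within $H$, which does not affect the updates of PDCM.

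In round $t$ the allocator plays $x_t$, and task $k$ improves by $U_k(x_t)$. The allocator observes all values $U_k(x_t)$ and gradients $\nabla U_k(x_t)$. Fix any constants $0<m<1<\beta$ and $L\ge2$.

**Assumption 1 (Stationary concave response).** *Each $U_k$ is twice continuously differentiable on $X$, with $-\beta I\preceq\nabla^2U_k\preceq-mI$ and $|\nabla U_k|\le L$.*

The *true lag* of task $k$ at $x$ is $U_k(0)-U_k(x)$. By concavity it is at most the *tangent lag*
$$\ell_k(x)=-\langle\nabla U_k(x),x\rangle ,$$
which is $(L+\beta)$-Lipschitz. The linearized constraint, Equation (4) of Anonymous (2027), is
$$\mathrm{Lag}_T:=\Big[\max_k\sum_{t=1}^T\ell_k(x_t)\Big]_+\le\epsilon .\tag{1}$$
We measure waste by the *Pareto regret* (cf. Xu & Klabjan, 2023),
$$P_T=\max_{q\in X}\ \min_k\ \sum_{t=1}^T\big(U_k(q)-U_k(x_t)\big).\tag{2}$$

For $\mu\in\Delta_K$, put $U_\mu=\sum_k\mu_kU_k$ and let $x^\mu$ be its maximizer on $X$. Hidden constants may depend on $m,\beta,L$ and, outside Theorem 2 and its proof, on $K$.

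Under the true constraint, a known multi-objective gradient method already suffices (Fliege & Svaiter, 2000; Tanabe et al., 2023).

**Proposition 1 (Before linearization).** *There is a deterministic allocator with $P_T=O(1)$ whose true lag is nonpositive for every task in every round.*

## 3 CERTIFIED EFFICIENT ALLOCATION

Call $x$ *certified* if $\ell_k(x)\le0$ for all $k$. Call it *efficient* if no allocation is strictly better for all tasks. The two properties are always compatible.

**Proposition 2 (Existence).** *Every instance has a certified efficient allocation. Playing it in every round gives $P_T=\mathrm{Lag}_T=0$.*

Both propositions are proved in Appendix A.

**Remark.** Suppose $x=x^\mu$ is interior and certified, with $\mu>0$. Then $\sum_k\mu_k\ell_k(x)=0$, so every $\ell_k(x)$ is zero. Read $\mu_k\nabla U_k(x)$ as the prices that task $k$ pays for moving away from uniform. These prices sum to zero, and $x$ is each task's favorite among the moves of nonpositive cost. This is a Lindahl equilibrium (Foley, 1970; Elliott & Golub, 2019).

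### 3.1 Minimax Pareto Regret

By Proposition 2, the whole difficulty lies in finding the right allocation. Consider all randomized allocators with $\mathbb E\,\mathrm{Lag}_T\le\epsilon$ on every instance satisfying Assumption 1. Let $P^\star(T,\epsilon)$ be the infimum of their worst-case expected Pareto regret.

**Theorem 1 (Price of linearization).** *Fix $K\ge4$. For all $T\ge1$ and $0\le\epsilon\le T$,*
$$P^\star(T,\epsilon)=\Theta(N^{K-3}),\qquad N=\min\{T^{1/(K-1)},\ T/\epsilon\}.$$
*The upper bound is attained by Algorithm 1, which is deterministic and satisfies (1) on every prefix of the run.*

Raising the budget from $0$ to $T^{(K-2)/(K-1)}$ therefore leaves the rate unchanged. This range includes the $O(\sqrt T)$ excess permitted in the analysis of PDCM. From six tasks on, no allocator with that excess has $O(\sqrt T)$ Pareto regret. Appendices B and C prove the lower and upper bounds.

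> **Algorithm 1: Ray Bisection**
>
> 1. Play the uniform allocation. Compute the minimum-norm point $w$ in the convex hull of the task gradients.
> 2. Put a grid of mesh $\Theta(1/N)$ on the unit directions $v$ with $\langle v,w\rangle\ge0$. To *read* a direction, find the last certified grid point on its ray and the task with the smallest slope there.
> 3. Before each probe, play a small multiple of $w$ for $O(1)$ rounds. This pays for the probe's tangent lag in advance.
> 4. Bisect the grid, keeping a half of nonzero topological degree, to obtain a certified point $\hat x$ and weights $\mu$.
> 5. If the budget allows, run projected gradient ascent on $U_\mu$ from $\hat x$. Otherwise stay at $\hat x$.

### 3.2 Known Responses

Suppose now that the responses are given explicitly. If every Hessian equals $-I$, the maximizer of $\min_k(U_k(x)-U_k(0))$ is certified and efficient. This is the convex subproblem of the multiple-gradient descent algorithm (Désidéri, 2012). An arbitrarily small difference between the Hessians makes the problem hard.

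**Theorem 2 (PPAD-completeness).** *Given $K$ rational quadratics satisfying Assumption 1 and a rational $\gamma>0$, it is PPAD-complete to find an allocation with $P_1\le\gamma$ and $\mathrm{Lag}_1\le\gamma$. Hardness holds for $\gamma$ inverse-polynomial in $K$, even if the output may be any list $x_1,\dots,x_T$ with $P_T\le\gamma T$ and $\mathrm{Lag}_T\le\gamma T$.*

The proof is in Appendix D.

### 3.3 The Pareto Regret of PDCM

The exact-Jacobian version of PDCM starts from $p_1=u$ and $\lambda_1=0$, and iterates
$$s_t=\sum_k(1+\lambda_{t,k})\nabla U_k(x_t),\qquad p_{t+1,j}\propto p_{t,j}e^{\eta_ps_{t,j}},\qquad \lambda_{t+1,k}=\big[\lambda_{t,k}+\eta_\lambda(\ell_k(x_t)-\epsilon/T)\big]_+ .\tag{3}$$

**Theorem 3 (PDCM is dominated).** *Fix $K\ge4$ and $c_p,c_\lambda>0$. There is an instance satisfying Assumption 1, independent of $T$, with the following property. With $\eta_p=c_p/\sqrt T$, $\eta_\lambda=c_\lambda/\sqrt T$ and any $\epsilon=o(T)$, recursion (3) has $\mathrm{Lag}_T=o(T)$ and $P_T=\Omega(T)$.*

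The dominating mixture thus also beats uniform on every task. This is consistent with the regret theorem for PDCM, because that mixture need not satisfy the tangent constraints of the run. The proof is in Appendix E.

## 4 ENCODING A VECTOR FIELD

Theorems 1 and 3 rest on one construction. We place all efficient allocations in a hyperplane at some distance from uniform. The slopes normal to that hyperplane then control the tangent lags, and we can change them without moving any efficient allocation.

Fix a unit vector $f\in H$ and a subspace $E\subset H$ orthogonal to $f$, of dimension $d\le K-2$. Identify $E$ with $\mathbb R^d$. Fix $b_1,\dots,b_K\in E$ whose convex hull $Y$ contains $[-3,3]^d$, and write $b_\mu=\sum_k\mu_kb_k$. Fix a smooth, compactly supported $\chi$ on $\mathbb R\times E$ that equals $1$ near $\{0\}\times Y$.

Let $Z:\mathbb R\times E\to E$ be smooth with $Z(0,\cdot)=0$, and put $z(y)=\partial_rZ(0,y)$. For $0<\rho\le1/(2K)$ and $\sigma>0$, use the coordinates $r=(\langle x,f\rangle-\rho)/\sigma$ and $y=\Pi_Ex/\sigma$ to define
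$$U_k(x)=-\tfrac12|x-\rho f-\sigma b_k|^2-\frac{\sigma^3}{\rho}\,\chi(r,y)\,\big\langle b_k-y,\ ry+Z(r,y)\big\rangle .\tag{4}$$
Write $\iota(y)=\rho f+\sigma y$.

**Lemma 1 (Encoding).** *Suppose $\sigma/\rho$ is small enough in terms of the $C^2$ norm of $Z$ on the support of $\chi$. Then (4) satisfies Assumption 1, with $\nabla^2U_k=-I+O(\sigma/\rho)$. For all $\mu\in\Delta_K$ and $y\in Y$,*
$$x^\mu=\iota(b_\mu),\qquad \nabla U_\mu(x^\mu)=0,\qquad \ell_k(\iota(y))=\sigma^2\langle b_k-y,z(y)\rangle .\tag{5}$$
*Consequently,*
$$\sigma^{-2}\max_k\ell_k(\iota(y))\ \ge\ \begin{cases}\|z(y)\|_1&\text{if }\|y\|_\infty\le2,\\ -\langle y,z(y)\rangle&\text{for every }y\in Y.\end{cases}\tag{6}$$

*Proof.* Each derivative in $x$ costs a factor $1/\sigma$. The second term of (4) therefore has gradient $O(\sigma^2/\rho)$ and Hessian $O(\sigma/\rho)$, which gives Assumption 1. Also $\iota(Y)$ lies in the interior of $X$.

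The second term vanishes when $r=0$, so for $y\in Y$,
$$\nabla U_k(\iota(y))=\sigma(b_k-y)-\frac{\sigma^2}{\rho}\langle b_k-y,\ y+z(y)\rangle f .$$
The $\mu$-average of these vectors vanishes at $y=b_\mu$. Their inner product with $-\iota(y)$ is the stated lag. Finally,
$$\max_k\langle b_k-y,z(y)\rangle=\max_{b\in Y}\langle b-y,z(y)\rangle .$$
Restricting to $b\in y+[-1,1]^d$, or to $b=0$, gives (6). □

## 5 RELATED WORK

**Constrained and multi-objective online learning.** Online optimization with long-term constraints attains $\sqrt T$ regret with sublinear violation (Mahdavi et al., 2012; Sinha & Vaze, 2024; Yu et al., 2026). Its comparators must satisfy the constraints given to the learner, so these results do not bound (2) under (1). Xu & Klabjan (2023) study Pareto regret without constraints, where optimizing one coordinate is enough.

**Lindahl equilibrium.** Elliott & Golub (2019) characterize Lindahl outcomes by the vanishing of every agent's derivative along the ray from the status quo; see also Bodwin (2017). Proposition 2 adapts the welfare-weight argument of Negishi (1960). Convex programs are known for special utilities (Fain et al., 2016; Kroer & Peters, 2025). Tao & Zheng (2025) give a duality with Fisher markets, where PPAD-hardness is known for piecewise-linear utilities (Vazirani & Yannakakis, 2011). The preprint *Approximating the Core* (2026) places approximate Lindahl equilibrium for monotone concave utilities in PPAD. These algorithmic results concern consumers with monotone utilities and monetary budgets. Theorem 2 concerns nearly spherical quadratics and also covers schedules. We know of no earlier tight regret rate for learning such an equilibrium.

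**Fixed points and price adjustment.** Lemma 1 is in the spirit of the Sonnenschein–Mantel–Debreu theorem (Debreu, 1974), and Theorem 3 is in the spirit of Scarf (1960). Papadimitriou & Yannakakis (2010) derive lower bounds for price adjustment from the hardness of Brouwer's problem (Hirsch et al., 1989). Their oracle returns excess demand, while ours reveals every utility and its gradient. We use the bisection idea of Chen & Deng (2008) and the randomized lower bound of Chen & Teng (2007). A query bound alone does not give the exponent in Theorem 1. The additional step is to show that a low-regret run reveals the neighborhood of the fixed point early.

## 6 CONCLUSION

Replacing the lag by its tangent preserves the existence of an undominated allocation, but turns the search for one into a fixed-point problem. Minimax Pareto regret rises from a constant to $T^{1-2/(K-1)}$, and the offline problem becomes PPAD-complete. The lower bounds carry over to any larger model that allows drift or noise. The matching upper bound needs stationarity and exact gradients, counts rounds rather than computation, and has constants that depend on $K$. Our instances are worst-case constructions, and we do not claim that measured LLM responses resemble them.

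## A PRELIMINARIES

We first show that a run with small Pareto regret concentrates near one efficient allocation.

**Lemma 2 (Concentration).** *We have $P_T=\min_{\mu\in\Delta_K}\sum_t(U_\mu(x^\mu)-U_\mu(x_t))\ge0$. A minimizing $\mu$ satisfies*
$$\sum_t|x_t-x^\mu|^2\le\frac{2P_T}{m},\qquad \max_k\ell_k(x^\mu)\le\frac{\mathrm{Lag}_T}{T}+(L+\beta)\sqrt{\frac{2P_T}{mT}} .\tag{7}$$

*Proof.* Replace the minimum over $k$ in (2) by a minimum over $\mu$, and apply the minimax theorem. Strong concavity gives $U_\mu(x^\mu)-U_\mu(x)\ge\frac m2|x-x^\mu|^2$, and hence the first bound. For the second, average $\ell_k(x^\mu)\le\ell_k(x_t)+(L+\beta)|x_t-x^\mu|$ over $t$ and apply Cauchy–Schwarz. □

*Proof of Proposition 1.* Start from $x_1=0$, and let $x_{t+1}$ maximize
$$\min_k\langle\nabla U_k(x_t),q-x_t\rangle-\tfrac\beta2|q-x_t|^2$$
over $q\in X$. Call the optimal value $\phi_t$. This objective is $\beta$-strongly concave and vanishes at $x_t$, so $\phi_t\ge\frac\beta2|x_{t+1}-x_t|^2$. By smoothness, each $U_k$ rises by at least $\phi_t$. All true lags are therefore nonpositive.

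Let $\Gamma_t=\max_q\min_k(U_k(q)-U_k(x_t))$, attained at $q$. Testing the point $x_t+\frac m\beta(q-x_t)$ and using strong concavity gives $\phi_t\ge\frac m\beta\Gamma_t$. Since $0\le\Gamma_{t+1}\le\Gamma_t-\phi_t$, both sequences decay geometrically. Thus $x_t$ converges geometrically to an efficient point $x_\infty$, and $P_T\le L\sum_t|x_t-x_\infty|=O(1)$. □

*Proof of Proposition 2.* By Brouwer's theorem, the map
$$\Phi(x,\mu)=\big(\Pi_X(x+\nabla U_\mu(x)),\ \Pi_{\Delta_K}(\mu+\ell(x))\big)\tag{8}$$
has a fixed point. There $x=x^\mu$, so $x$ is efficient. Moreover,
$$\max_k\ell_k(x)=\langle\mu,\ell(x)\rangle=\langle\nabla U_\mu(x),0-x\rangle\le0.\qquad\square$$

Both halves of Theorem 1 use the following standard search. Faces may have any dimension, and degree means Brouwer degree at $0$.

**Lemma 3 (Bisection).** *Let $d\ge2$, let $Q\subset\mathbb R^d$ be a lattice box with sides at most $n$, and let $F:Q\to\mathbb R^d$ be continuous. Suppose that on each face of each unit cell, $F$ is determined by data at the vertices of that face. If $F$ vanishes somewhere on $\partial Q$ or has nonzero degree, then a zero can be found by reading $O(n^{d-1})$ vertices. The first vertex read is on $\partial Q$, and each later one is adjacent to an earlier one.*

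*Proof.* Read $\partial Q$. If it contains no zero, halve a longest side and read the cut. Either the cut contains a zero, or one half has nonzero degree by additivity. Continue until a unit cell remains. All its vertices have been read, and it contains a zero.

The longest side halves, up to rounding, every $d$ cuts. The sizes of the cuts therefore sum to $O(n^{d-1})$. The boundary lattice is connected, and each cut is connected and meets vertices already read. This gives the required order. □

## B LOWER BOUND IN THEOREM 1

Set $d=K-2$. A *Brouwer function* is a map $\varphi:\{-n,\dots,n\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ with two properties. First, $v+\varphi(v)$ always lies in the grid. Second, points at $\ell_\infty$-distance one never take opposite nonzero values.

**Fact (Chen & Teng, 2007, Theorem 2.2, proved through Theorems 2.6, 3.1 and 3.2).** *For $d\ge2$ there are $c_d>0$ and an infinite sequence of sizes $n$ with bounded gaps such that the following holds. Any randomized algorithm that finds a zero of a Brouwer function with probability at least $3/4$ needs $c_dn^{d-1}$ queries. This remains true for functions whose zero set has diameter $O(1)$.*

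The last sentence records a property of their reduction. Its functions encode a grid graph with a single path end, and vanish only at that end.

**The instance.** Fix such a function $\varphi$. Let $\pi$ be the projection onto $[-n,n]^d$. Choose a smooth $\omega\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\omega(\cdot-j)=1$. Put
$$\zeta(\xi)=\sum_{v\in\mathbb Z^d}\varphi(\pi v)\prod_i\omega(\xi_i-v_i).$$
No two contributing values are opposite. Hence $\|\zeta(\xi)\|_1$ equals one minus the total weight on zeros of $\varphi$. The first property of $\varphi$ gives
$$\xi_i\zeta_i(\xi)\le0\quad\text{whenever }|\xi_i|\ge n.\tag{9}$$

Let $\kappa$ be smooth, odd and nondecreasing, with $\kappa=0$ on $[-1,1]$ and $\kappa=1$ on $[2,\infty)$. Apply it coordinatewise, and use Lemma 1 with $\rho=1/(2K)$ and
$$Z(r,y)=n^{-2}\sin(nr)\,\zeta(ny)-r\kappa(y),\qquad z(y)=n^{-1}\zeta(ny)-\kappa(y).$$
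The $C^2$ norm of $Z$ on the support of $\chi$ is bounded independently of $n$ and $\varphi$, so $\sigma$ is a constant. One round of feedback can be simulated with $2^d$ queries to $\varphi$.

By (9), the two terms of $z$ never cancel, so $\|z(y)\|_1\ge\|\zeta(ny)\|_1/n$. If $\|y\|_\infty>2$, then $-\langle y,z(y)\rangle\ge(1-1/n)\|y\|_\infty\ge1/n$. Thus (6) gives, for $y\in Y$,
$$\max_k\ell_k(\iota(y))<\sigma^2/n\quad\Longrightarrow\quad \pi(ny)\text{ is within $\ell_\infty$-distance $1$ of a zero of }\varphi.\tag{10}$$

**Early localization.** Let $a,\delta>0$ be small constants. Suppose $N$ is large, and choose an admissible $n\in[aN/2,aN]$. Then $\epsilon/T\le a/n$ and $T\ge n^{d+1}$. Assume, for a contradiction, that some allocator has $\mathbb E\,\mathrm{Lag}_T\le\epsilon$ and $\mathbb EP_T\le\delta n^{d-1}$ on every instance.

By Markov's inequality, with probability at least $0.9$ its full run has both $\mathrm{Lag}_T\le20\epsilon$ and $P_T\le20\delta n^{d-1}$. On this event, Lemma 2 gives $\mu$ with
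$$\max_k\ell_k(x^\mu)\le O(a+\sqrt\delta)/n<\sigma^2/n .$$
By (5) and (10), all zeros of $\varphi$ are then within $O(1)$ of $\pi(nb_\mu)$.

Simulate only the first $M=\lceil\sqrt\delta\,n^{d-1}\rceil\le T$ rounds, and pick $t\le M$ uniformly at random. On the event above, (7) shows that with conditional probability at least $0.9$,
$$|x_t-x^\mu|^2\le\frac{20P_T}{mM}=O(\sqrt\delta).$$
So with probability at least $0.81$, all zeros of $\varphi$ lie in a known lattice box $Q\subseteq[-n,n]^d$ around $\pi(n\Pi_Ex_t/\sigma)$, with sides $O(\delta^{1/4}n+1)$.

**Finishing the search.** Every zero of $\zeta$ in $[-n,n]^d$ lies in a face whose vertices are all zeros of $\varphi$. It therefore lies in $Q$. If no zero lies on $\partial Q$, then by excision the degree of $\zeta$ on $Q$ equals its degree on $[-n,n]^d$. That degree is $(-1)^d$, because (9) keeps the straight homotopy from $\zeta(\xi)$ to $-\xi$ nonzero on the boundary.

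Lemma 3 now finds a zero of $\zeta$, and hence of $\varphi$. The total number of queries is
$$2^dM+O\big((\delta^{1/4}n+1)^{d-1}\big)<c_dn^{d-1}$$
for small $\delta$ and large $n$. This contradicts the Fact, so $P^\star=\Omega(N^{d-1})$.

For bounded $N$, consider the two instances in which every response is $-\frac12|x-f/K|^2$, or every response is $-\frac12|x+f/K|^2$. On one of them the first round alone costs at least $1/(2K^2)$ in expectation. □

## C UPPER BOUND IN THEOREM 1

Let $d=K-2$, $n=\lceil AN\rceil$ and $h=1/n$, where $A$ is a large constant chosen last. Put $\eta=\min\{1/(2\beta),1/(2KL)\}$.

### C.1 The search phase

**Lemma 4.** *In $O(n^{d-1})$ rounds, with all cumulative tangent lags nonpositive throughout, one can find a played point $\hat x$ and weights $\mu$ such that*
$$\max_k\ell_k(\hat x)\le0,\qquad|\hat x-x^\mu|=O(h),\qquad\langle\mu,\ell(\hat x)\rangle\ge\max_k\ell_k(\hat x)-O(h).\tag{11}$$

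*Proof.* Play $0$, and let $w$ be the minimum-norm point of $\mathrm{conv}\{\nabla U_k(0)\}$. Then
$$\langle\nabla U_k(0),w\rangle\ge|w|^2\quad\text{for all }k.\tag{12}$$
Let $C_0\ge1$ be a large constant. If $|w|\le C_0h$, take $\hat x=0$ and let $\mu$ be weights representing $w$. Strong concavity gives $|x^\mu|\le|w|/m$, so (11) holds. Assume from now on that $|w|>C_0h$.

*Rays.* For a unit vector $v\in H$, let $R(v)=\max\{r:rv\in X\}$. This function is Lipschitz, since $R\le1$ and $1/R(v)=K\max_j(-v_j)$. Define
$$\psi(r,v)=\min_k\langle\nabla U_k(rv),v\rangle,\qquad\text{so that}\qquad\max_k\ell_k(rv)=-r\psi(r,v).$$
The function $\psi$ is Lipschitz and decreases in $r$ at rate at least $m$. Let $r(v)$ be the largest $r\in[0,R(v)]$ with $\psi(r,v)\ge0$, or $0$ if there is none.

The function $r(v)$ is also Lipschitz. Indeed, let $r'=r(v)-C|v-v'|>0$ with $C$ large. Then $r'\le R(v')$ and $\psi(r',v')\ge(mC-L-\beta)|v-v'|\ge0$, so $r(v')\ge r'$.

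We work on the $d$-dimensional hemisphere $\langle v,w\rangle\ge0$. Since $\psi(r,v)\le\langle w,v\rangle-mr$, we have $r(v)\le\langle w,v\rangle/m$ there. In particular, $r(v)=0$ on the equator.

*The grid.* Parametrize the hemisphere by an $O(h)$-Lipschitz homeomorphism $\xi\mapsto v(\xi)$ from $[-n,n]^d$. At a lattice point $i$, put
$$v_i=v(i),\qquad r_i=h\lfloor r(v_i)/h\rfloor,\qquad q_i=r_iv_i,\qquad g_i=\nabla U_{k_i}(q_i),$$
where $k_i$ attains the minimum in $\psi(r_i,v_i)$. Thus $\ell_{k_i}(q_i)=\max_k\ell_k(q_i)\le0$.

Interpolate $r_i$ and $g_i$ multilinearly to get $\bar r(\xi)$ and $g(\xi)$. Set
$$q=\min\{\bar r,R(v)\}\,v,\qquad D=\Pi_X(q+\eta g)-q,\qquad\tau=D-\langle D,v\rangle v .$$
Then $\tau$ is a continuous tangent field on the hemisphere. On each face it is determined by the data at that face's vertices.

On the boundary, $q=0$ and $D=\eta g$, with $g$ a convex combination of the $\nabla U_k(0)$. By (12), $\langle\tau,w\rangle>0$ there, so $\tau$ points strictly inward. In stereographic coordinates it therefore has degree $\pm1$. Lemma 3 finds a zero after reading $O(n^{d-1})$ vertices.

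*The cost of reading.* If $\psi(0,v_i)\le0$, then $r_i=0$ and the data are known from the first round. This covers all boundary vertices. Otherwise a neighbor $j$ has been read, and $|r_i-r_j|\le C_1h$ for a known constant $C_1$. Play the $O(1)$ points $rv_i\in X$ for which $r$ is a nonnegative multiple of $h$ with $|r-r_j|\le C_1h$. The largest such $r$ with $\psi(r,v_i)\ge0$ is $r_i$.

Each probe has $r\le r(v_i)+O(h)=O(|w|)$ and $\psi(r,v_i)\ge-O(h)$. Its tangent lags are therefore at most $O(|w|^2)$. On the other hand, (12) and smoothness give $\ell_k(\eta w)\le-\eta|w|^2/2$ for every $k$. Playing $\eta w$ a constant number of times before each probe keeps all cumulative lags nonpositive.

*A zero gives (11).* At the zero, $D=cv$ for some scalar $c$. Let $\mu_k$ be the total interpolation weight of the vertices with $k_i=k$. Every contributing $q_i$ is within $O(h)$ of $q$, and
$$g=\nabla U_\mu(q)+O(h),\qquad|q|=r(v)+O(h),\qquad\langle g,v\rangle=\psi(r(v),v)+O(h).$$
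The projection inequality gives $c^2\le\eta c\langle g,v\rangle$. We claim that $|c|=O(h)$, and check four cases.

- If $c>0$ and $r(v)=R(v)$, the claim follows from $q+cv\in X$.
- If $c>0$ and $r(v)<R(v)$, then $\psi(r(v),v)\le0$. Hence $c\le\eta\langle g,v\rangle\le O(h)$.
- If $c<0$ and $r(v)>0$, then $\psi(r(v),v)\ge0$. Hence $|c|\le-\eta\langle g,v\rangle\le O(h)$.
- If $c<0$ and $r(v)=0$, then $|q|=O(h)$ and the projection is inactive. Hence $\eta g=cv$ and $\langle g,w\rangle\le0$. But (12) gives $\langle g,w\rangle\ge|w|(|w|-O(h))>0$ for large $C_0$, so this case cannot occur.

The map $x\mapsto\Pi_X(x+\eta\nabla U_\mu(x))$ is a $(1-\eta m)$-contraction with fixed point $x^\mu$. It moves $q$ by $O(h)$, so $|q-x^\mu|=O(h)$. Take $\hat x$ to be any contributing $q_i$. The first two parts of (11) follow. The third holds because each contributing $k_i$ maximizes the lag at a point within $O(h)$ of $\hat x$. □

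### C.2 The remaining rounds

By Lemma 2, it suffices to bound $\sum_t(U_\mu(x^\mu)-U_\mu(x_t))$. The search costs at most $2L$ per round, and so $O(N^{d-1})$ in total. This also covers the case in which the horizon ends during the search.

Choose a constant $C_2$ that guarantees $2(L+\beta)|\hat x-x^\mu|\le C_2h$, and take $A\ge C_2$.

If $\max_k\ell_k(\hat x)+C_2h\le\epsilon/T$, run projected gradient ascent on $U_\mu$ from $\hat x$ with step $\eta$. The iterates stay within $2|\hat x-x^\mu|$ of $\hat x$, so each has tangent lags at most $\epsilon/T$. They converge geometrically and add $O(1)$ regret.

Otherwise stay at $\hat x$, which is certified. In this case $\epsilon/T<C_2h\le1/N$, so $N=T^{1/(d+1)}$. Also $\max_k\ell_k(\hat x)>-C_2h$, and (11) gives
$$\langle\nabla U_\mu(x^\mu),x^\mu\rangle=-\langle\mu,\ell(x^\mu)\rangle=O(h).$$
First-order optimality of $x^\mu$ against the ball of radius $1/K$ yields
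$$|\nabla U_\mu(x^\mu)|\le K\langle\nabla U_\mu(x^\mu),x^\mu\rangle=O(h).$$
By smoothness, $U_\mu(x^\mu)-U_\mu(\hat x)=O(h^2)$. The remaining rounds cost $O(Th^2)=O(N^{d-1})$. □

## D PROOF OF THEOREM 2

**Membership.** The map (8) is polynomial-time computable and has a polynomial Lipschitz constant. Finding a point that it moves by at most $\theta$ is therefore in PPAD (Etessami & Yannakakis, 2010). At such a point, the projection inequalities give
$$\max_{q\in X}\langle\nabla U_\mu(x),q-x\rangle\le(L+2)\theta,\qquad\max_k\ell_k(x)\le\langle\mu,\ell(x)\rangle+(L\sqrt K+2)\theta .$$
The first inequality bounds $P_1$ and, with $q=0$, also bounds $\langle\mu,\ell(x)\rangle$. Taking $\theta=\gamma/(2L\sqrt K+4)$ gives a solution, with $\mu$ as a checkable witness.

When all Hessians equal $-I$, we have $\ell_k(x)=\frac12|x|^2-(U_k(x)-U_k(0))$. A saddle point of $U_\mu(x)-U_\mu(0)$ is then a fixed point of (8), which proves the claim before Theorem 2.

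**The source problem.** Finding an inverse-polynomially approximate Nash equilibrium of a bimatrix game $(R,S)$ with entries in $[1,2]$ is PPAD-hard (Chen et al., 2009). We use the standard symmetrization $A=\left(\begin{smallmatrix}0&R\\S^\top&0\end{smallmatrix}\right)\in[0,2]^{n\times n}$. It suffices to find $\mu\in\Delta_n$ with
$$\max_i(A\mu)_i-\mu^\top A\mu\le\delta,\tag{13}$$
where $\delta\le1/4$ is inverse-polynomial. Indeed, if the two blocks of $\mu$ have masses $a$ and $b$, then $\max\{a,b\}-4ab\le\delta$, so $ab\ge1/16$. After the blocks are normalized, each player can gain at most $\delta/(ab)\le16\delta$ by deviating.

**The reduction.** Let $K=4(n+1)$ and $\rho=1/(2K)$. Disjoint copies of $(1,1,-1,-1)/2$ give rational orthonormal vectors $f_0,\dots,f_n\in H$. With $\xi=x-\rho f_0$, define for $1\le i\le n$
$$c_i=f_i+\sum_jA_{ij}f_j,\qquad B_i=\frac\sigma\rho\big(f_0c_i^\top+c_if_0^\top\big),\qquad U_i(x)=-\tfrac12|\xi-\sigma f_i|^2-\tfrac12\xi^\top B_i\xi .$$
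The remaining tasks are copies of task 1, and we merge their weights with its weight. We have $\|B_i\|\le\nu:=3\sqrt n\,\sigma/\rho$, so Assumption 1 holds for small $\nu$.

Write $f_\mu=\sum_i\mu_if_i$ and $B_\mu=\sum_i\mu_iB_i$. The maximizer $x^\mu$ is interior and has $\xi=\sigma(I+B_\mu)^{-1}f_\mu$. Hence $|\xi|\le2\sigma$ and $|\xi-\sigma f_\mu|\le2\nu\sigma$. Direct computation gives
$$\ell_i(x)=\langle\xi,x\rangle+\sigma\langle c_i-f_i,\xi\rangle+\xi^\top B_i\xi .$$
The first term does not depend on $i$. At $x^\mu$, the other two sum to $\sigma^2(A\mu)_i$ with error at most $8\sqrt n\,\nu\sigma^2$. Since $\sum_i\mu_i\ell_i(x^\mu)=0$,
$$\Big|\sigma^{-2}\ell_i(x^\mu)-\big((A\mu)_i-\mu^\top A\mu\big)\Big|\le16\sqrt n\,\nu .\tag{14}$$

Now take a list with $P_T,\mathrm{Lag}_T\le\gamma T$, and let $\bar x$ be its mean. Lemma 2 gives $\mu$ with $\max_i\ell_i(x^\mu)\le O(\sqrt\gamma)$ and $|\bar x-x^\mu|=O(\sqrt\gamma)$. Project the vector $(\langle f_i,\bar x\rangle/\sigma)_{i=1}^n$ onto $\Delta_n$. The result is within $2\nu+O(\sqrt\gamma/\sigma)$ of $\mu$.

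By (14), the left side of (13) at this projected point is $O(n\nu+n\sqrt\gamma/\sigma^2)$. Choosing first $\sigma$ and then $\gamma$ inverse-polynomially small makes it at most $\delta$. □

## E PROOF OF THEOREM 3

**The lag is sublinear.** The entropic mirror-ascent inequality with comparator $u=p_1$, Equation (41) of Anonymous (2027), gives
$$\sum_{i\le t}\langle\mathbf 1+\lambda_i,\ell(x_i)\rangle=\sum_{i\le t}\langle s_i,u-p_i\rangle\le\frac{\eta_p}{2}\sum_{i\le t}\|s_i\|_\infty^2 .$$
Squaring the dual update and summing, we obtain
$$|\lambda_{t+1}|^2\le2\eta_\lambda\sum_{i\le t}\langle\lambda_i,\ell(x_i)\rangle+O(1)\le O(\sqrt T)+O(1/T)\sum_{i\le t}|\lambda_i|^2 .$$
Grönwall's inequality gives $|\lambda_t|=O(T^{1/4})$. Telescoping the dual update then gives $\mathrm{Lag}_T\le\epsilon+O(T^{3/4})=o(T)$.

**The instance.** Use Lemma 1 with $d=2$, choosing the $b_k$ so that their mean has norm at least $1$. Let $z(y)$ be $y$ rotated by a smooth angle that equals $0$ for $|y|\le1$ and a half-turn for $|y|\ge2$. Put $Z(r,y)=rz(y)$. By (6),
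$$\max_k\ell_k(\iota(y))\ge\sigma^2|y|\qquad(y\in Y).\tag{15}$$
Thus $\iota(0)$ is the only certified efficient allocation. We show that PDCM stays away from it.

We choose $\rho$ small, then $\sigma/\rho$ small, then $T$ large, so that in particular $\epsilon/T\le\sigma^3$. Hidden constants in the next two steps may depend on $c_p,c_\lambda$, but not on $\rho,\sigma,T$. Define
$$S_t=K+\sum_k\lambda_{t,k},\qquad y_t=\frac1{S_t}\sum_k(1+\lambda_{t,k})b_k,\qquad D_t=|x_t-\iota(y_t)|,\qquad\alpha_{t,k}=\langle b_k-y_t,z(y_t)\rangle .$$
By (3) and (5),
$$\lambda_{t+1,k}-\lambda_{t,k}=\max\{-\lambda_{t,k},\ \eta_\lambda\sigma^2\alpha_{t,k}\}+O\big(\eta_\lambda(D_t+\sigma^3)\big),\tag{16}$$
$$y_{t+1}-y_t=\frac1{S_{t+1}}\sum_k(\lambda_{t+1,k}-\lambda_{t,k})(b_k-y_t).\tag{17}$$

**The allocation tracks the weights.** Suppose $D_t\le3\rho$, so that $|x_t|\le5\rho$. The primal update reads $x_{t+1}-x_t=\eta_p\bar Js_t$. Here $\bar J$ is the average of $\mathrm{diag}(p)-pp^\top$ along the path $p\propto p_te^{\theta\eta_ps_t}$, $\theta\in[0,1]$. Since $\eta_p|s_t|=O(T^{-1/4})$, we have $\bar J=K^{-1}(I+O(\rho))$ on $H$. By Lemma 1,
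$$s_t=-S_t\big(I+O(\sigma/\rho)\big)\big(x_t-\iota(y_t)\big).$$
Also $\eta_p\le\eta_pS_t/K\le1$. It follows that $|x_{t+1}-\iota(y_t)|\le(1-\eta_p/2)D_t$. With (16) and (17), this gives
$$D_{t+1}\le(1-\eta_p/2)D_t+O\big(\sigma\eta_\lambda(\sigma^2+D_t)\big)\le(1-\eta_p/4)D_t+O(\eta_p\sigma^3).$$
Since $D_1\le2\rho$, induction yields
$$D_t\le2\rho(1-\eta_p/4)^{t-1}+O(\sigma^3)\le3\rho\qquad\text{for all }t\le T.\tag{18}$$

**The weights are repelled.** Suppose $\frac12\le|y_t|\le1$. Then $z(y_t)=y_t$, and (15) gives $\max_k\alpha_{t,k}\ge\frac12$. The main term in (16) has nonnegative product with $\alpha_{t,k}$, and it equals $\eta_\lambda\sigma^2\alpha_{t,k}$ when $\alpha_{t,k}>0$. By (17) and (18),
$$\langle y_t,y_{t+1}-y_t\rangle\ge\frac{\eta_\lambda}{S_{t+1}}\Big(\frac{\sigma^2}{4}-O(D_t+\sigma^3)\Big)\ge-O\big(\eta_\lambda\rho(1-\eta_p/4)^{t-1}\big).$$
We also have $|y_{t+1}|\ge|y_t|+\langle y_t,y_{t+1}-y_t\rangle/|y_t|$. Summing the geometric series, all steps taken from this annulus decrease $|y_t|$ by $O(\rho)$ in total.

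Every step has length $O(\eta_\lambda)$, and $|y_1|\ge1$. Hence $|y_t|\ge\frac34$ throughout. By (18), $|x_t-\iota(0)|\ge\sigma/2$ for all $t>T/2$.

**Linear regret.** The instance is now fixed. Take $\mu$ from Lemma 2, so that $x^\mu=\iota(b_\mu)$. If $|b_\mu|\le\frac14$, then $|x_t-x^\mu|\ge\sigma/4$ in at least half of the rounds, and (7) gives $P_T\ge m\sigma^2T/64$. Otherwise (7) and (15) give
$$\frac{\sigma^2}{4}\le o(1)+(L+\beta)\sqrt{\frac{2P_T}{mT}} .$$
In both cases $P_T=\Omega(T)$. □
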